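# The price of memorizing the rest: a sharp dimension threshold for ResMem

Claude

*Autonomous unpublished manuscript*

## Abstract

ResMem adds to a base model a soft $k$-nearest neighbor average of its training residuals. It can be tuned to classify every training point correctly. We determine exactly how much test accuracy this costs when the labels are noisy. For $n$ covariates uniform on a $d$-dimensional ball, the answer depends on the single number $\beta=(\ln 2)\,n^{1/(2d)}/d$. If $\beta\le 1$, memorization is asymptotically free. If $\beta>1$, every memorizing tuning pays a constant price, and the least price is given by an arctangent formula that rises from the Bayes error to the one-nearest neighbor error. Overfitting thus turns from benign to tempered at $n^{1/(2d)}=d/\ln 2$, in dimension about $\log n/(2\log\log n)$. The same law holds for every isotropic log-concave distribution, after a correction by the gap between two of its entropies.

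## 1 Introduction

The ResMem algorithm of Yang et al. [1] trains a base model and stores its residuals. At a query, it averages the residuals of the $k$ nearest training points with weights $e^{-\text{distance}/\sigma}$ and adds the result to the base prediction. Its authors note that small $k$ and $\sigma$ memorize the training labels. On CIFAR100 they report perfect training accuracy even with $k=53$. Their theory covers noiseless labels and $k=1$.

With noisy labels, part of what is memorized is noise, and $\sigma$ is pulled in two directions. A training point must outvote its neighbors, which calls for small $\sigma$. A test point must average over many neighbors, which calls for large $\sigma$. The weights are bounded, so it is unclear that one value can do both. We therefore ask: *what is the smallest test error that ResMem can have while it memorizes every training label?*

We answer this asymptotically for binary labels, at every growth rate of the dimension. Suppose that the covariates are uniform on a ball, as in [1], and let $\beta=\lim(\ln2)\,n^{1/(2d)}/d$. At a point where the label has mean $\pm b$, the best memorizing tuning errs with limiting probability

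$$
\frac{1-b}{2}\quad\text{if }\beta\le1,
\qquad\qquad
\frac12-\frac{b\beta}{\pi}\arctan\Big(b\tan\frac{\pi}{2\beta}\Big)\quad\text{if }\beta>1 .
$$

Our contributions are the following.

1. We find the largest bandwidth that memorizes. It is set by the tightest *triple* of training points (Propositions 6 and 7).
2. We compute the least test error over memorizing choices of $k$ and $\sigma$, for all isotropic log-concave covariates (Theorem 1).
3. To optimize over $k$, we prove a jury theorem for random heavy-tailed weights: admitting one more neighbor never hurts (Lemma 3). This is false for general fixed weights.

### 1.1 Three regimes of memorization

- **Free ($\beta\le1$).** ResMem can have zero training error and the Bayes test error. This includes every $d\ge(\frac12+\epsilon)\log n/\log\log n$.
- **Partly priced ($1<\beta<\infty$).** Memorization forces a few neighbors to carry most of the weight at a test point.
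- **Fully priced ($\beta=\infty$).** A memorizing ResMem is no better than the one-nearest neighbor rule, even if its base model is perfect. This includes every $d\le(\frac12-\epsilon)\log n/\log\log n$.

## 2 Related work

Section 2.1 covers work on the cost of fitting noise. Section 2.2 credits the ideas that we borrow.

### 2.1 The cost of memorization: prior work

**Singular weights.** Local averages can interpolate and stay consistent in fixed dimension if their weights blow up at the data [2, 3]. For weights $\|x-x_i\|^{-\gamma}$, Barzilai, Kornowski and Shamir [4] show that overfitting is benign at $\gamma=d$ and tempered for $\gamma>d$, where they bound the limiting error from both sides. Such rules interpolate by construction. For ResMem, memorization is a constraint on the tuning, and its strength has to be found.

**The role of dimension.** Minimum-norm interpolation with the Laplace kernel is inconsistent in fixed dimension [5]. The term *tempered*, for a positive but bounded price, is from [6]. A growing dimension can make overfitting benign. This has been studied for ReLU networks [7], and for Gaussian kernel interpolation in a subpolynomial dimension under a universality ansatz [8]. Nikolaou [9] gives a lookup-table example on $d$ bits with $n^22^{-d}\to0$. These results concern other estimators. We know of no earlier sharp dimension threshold for a local averaging rule, or of a formula for its optimal error across the transition.

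### 2.2 Relation to existing techniques

**Condensation of softmax weights.** The passage from many small weights to a few large ones is the freezing transition of the random energy model [10]. It has been applied to dense associative memories [11], to kernel density estimates [12], and to attention over noisy examples [13]. Our contribution is to find where the requirement of fitting all $n$ labels places the temperature, and the best error under that requirement.

**Classical tools.** The endpoint $\beta=\infty$ is the limit of Cover and Hart [14]. The arctangent is the positivity parameter of a stable law [15], which we reach through its Poisson series [16]. A similar representation of neighbor distances is used in [4]. Counting small clusters by two moments is standard for random geometric graphs [17].

## 3 Theoretical results

All limits are taken as $n\to\infty$. The dimension $d$ and the distribution may change with $n$.

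### 3.1 Assumptions and setting

The training pairs $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ and the test pair $(\tilde x,\tilde y)$ are i.i.d. Let $f_\star(x)=\mathbb E[y\mid x]$. The base model $f_n:\mathbb R^d\to[-1,1]$ stands for the difference of a network's two softmax outputs. It may depend on the training sample in any way.

Order the sample as $x_{(1)},x_{(2)},\dots$ by distance from a query $x$. The ResMem score is

$$
\hat f(x)=f_n(x)+\sum_{j\le k}\bar w_j\big(y_{(j)}-f_n(x_{(j)})\big),
\qquad
w_j=e^{-\|x-x_{(j)}\|/\sigma},\quad
\bar w_j=\frac{w_j}{\sum_{l\le k}w_l}.
$$

This is the two-class case of the scorer in [1, Section 4.1], with $x$ as the embedding. We say that ResMem **memorizes** if $y_i\hat f(x_i)>0$ for all $i$. Its **excess error** over the Bayes classifier is

$$
\mathcal E(k,\sigma)=\tfrac12\,\mathbb E\big[\,|f_\star(\tilde x)|-f_\star(\tilde x)\operatorname{sign}\hat f(\tilde x)\big].
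$$

**Assumption 1 (Covariates).** The law $P$ of $x$ has mean zero, identity covariance and a log-concave density $p$.

Let $Q$ be the law with density proportional to $p^3$. For the uniform ball of [1], $Q=P$.

**Assumption 2 (Noisy labels).** For a constant $c_0>0$, the set $\{c_0\le|f_\star|\le1-c_0\}$ has mass at least $c_0$ under both $P$ and $Q$.

**Assumption 3 (Base model).** The functions $f_\star$ and $f_n$ are $\Lambda$-Lipschitz for a constant $\Lambda$, and one of the following holds.

- (a) The base model is accurate: $\sup|f_n-f_\star|\to0$ in probability, with the supremum over the support of $P$.
- (b) The memory is local: $\sqrt d\,n^{-1/d}\to0$, and only $k\le n^{1/5}$ is allowed.

Under (a), only noise is left to memorize. Case (b) needs no accuracy, and it includes the plain soft $k$-nearest neighbor rule, $f_n=0$.

A **tuning** is a sequence $(k_n,\sigma_n)$ with $k_n\ne2$. It may depend on the distribution but not on the sample. We exclude $k=2$ because two votes can tie, and the tie is then decided by vanishing variations of $f_n$. This does not affect the threshold. When neighbors are close, both carry the wrong label with probability bounded away from zero, so $k=2$ cannot attain the Bayes error.

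### 3.2 Two decompositions of the prediction

The score can be read as a perturbed vote:

$$
\hat f(x)=\sum_{j\le k}\bar w_j\big[y_{(j)}+f_n(x)-f_n(x_{(j)})\big]. \tag{1}
$$

With noise $\xi_i=y_i-f_\star(x_i)$ and true residual $r_\star=f_\star-f_n$, it can also be read as signal plus noise:

$$
\hat f(x)=f_\star(x)+\sum_{j\le k}\bar w_j\xi_{(j)}+\sum_{j\le k}\bar w_j\big[r_\star(x_{(j)})-r_\star(x)\big]. \tag{2}
$$

### 3.3 Two length scales

Let $H=-\int p\ln p$ be the Shannon entropy and $H_3=-\frac12\ln\int p^3$ the Rényi entropy of order three. Let $v_d$ be the volume of the unit ball. Define

$$
\rho=\big(n\,v_d\,e^{-H}\big)^{-1/d},
\qquad
\rho_3=\big(n^{3/2}v_d\,e^{-H_3}\big)^{-1/d}.
$$

We describe their roles informally here and prove the statements in Appendix B.

**The test scale.** The $j$-th neighbor of a test point lies at distance about $\rho\,\Gamma_j^{1/d}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process. For large $d$ its weight is proportional to $\Gamma_j^{-\beta(\sigma)}$, where

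$$
\beta(\sigma)=\frac{\rho}{d\sigma}.
$$

These weights are summable exactly when $\beta(\sigma)>1$. In that case the noise does not average out.

**The training scale.** A training point has weight $1$ in its own vote, so one neighbor cannot outvote it. Two neighbors within distance $\sigma\ln2$ can. The smallest radius at which some training point has two neighbors is about $\rho_3$. Memorization therefore ends at $\sigma_\star=\rho_3/\ln2$, where the exponent equals

$$
\beta_n:=\beta(\sigma_\star)=\frac{\ln2}{d}\;e^{(H-H_3)/d}\;n^{1/(2d)} .
$$

### 3.4 Main theoretical result

For $b\in[0,1]$, define

$$
\Psi_\beta(b)=
\begin{cases}
1,&0\le\beta\le1,\\[2pt]
\dfrac{2\beta}{\pi}\arctan\Big(b\tan\dfrac{\pi}{2\beta}\Big),&1<\beta<\infty,\\[6pt]
b,&\beta=\infty,
\end{cases}
$$

and set

$$
\mathsf{Price}(\beta)=\tfrac12\,\mathbb E\Big[|f_\star(\tilde x)|\,\big(1-\Psi_\beta(|f_\star(\tilde x)|)\big)\Big].
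$$

**Theorem 1 (Price of memorization).** *Let Assumptions 1–3 hold, and let $\beta_n\to\beta\in[0,\infty]$.*

1. *Some tuning memorizes with probability tending to one and has excess error $\mathsf{Price}(\beta)+o(1)$.*
2. *Every tuning that memorizes with probability bounded away from zero has excess error at least $\mathsf{Price}(\beta)-o(1)$.*
3. *If $d\to\infty$, then for every $\beta$ some tuning has excess error $o(1)$ and misclassifies $o(n)$ training points in expectation.*

The proof is in Appendix B. By Assumption 2, the price is bounded away from zero when $\beta>1$. So memorization is free if and only if $\beta\le1$. Part 3 shows that, in growing dimension, the whole price is paid for a vanishing fraction of the training set.

## 4 Examples

**Uniform covariates.** For the uniform law on any isotropic convex body, $H=H_3$. The critical sample size is $\big((1+o(1))\,d/\ln2\big)^{2d}$, whatever the shape of the body.

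**Gaussian covariates.** Here $e^{(H-H_3)/d}=e^{1/2}3^{-1/4}\approx1.25$. Tight triples form where the density is higher than at a typical test point, so memorization becomes costly sooner.

**Size of the price.** The table evaluates the formula for $f_\star\equiv0.8$, which is 10% label noise.

| $\beta$ | $\le1$ | 1.2 | 1.5 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|---|
| Least limiting test error | 10.0% | 11.9% | 13.9% | 15.6% | 16.9% | 18.0% |

The quantity $(d/\ln2)^{2d}$ is about $4\times10^8$ at $d=5$. It exceeds $10^{250}$ at $d=64$, the CIFAR100 embedding dimension in [1]. The theorem is asymptotic, and learned embeddings need not satisfy Assumption 1. Still, these numbers suggest why perfect training accuracy and averaging over many neighbors could coexist in those experiments.

## 5 Discussion and future work

**More classes.** With several labels, a training point is again defeated by two close neighbors that agree with each other. We expect the same threshold. Our optimization over $k$ uses binary labels.

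**Learned embeddings.** We let the base model depend on the sample but keep the embedding fixed. A trained embedding may separate close points that have different labels. Part 3 of Theorem 1 suggests that it would need to move very few points to remove the price.

**Finite samples.** We have not determined the rate of convergence to the limit, or the width of the critical window.

## Appendix A. Some results on log-concave densities and weighted votes

The letters $c,C$ denote positive constants independent of $n$ and $d$. "With high probability" means with probability tending to one.

### A.1 Log-concave densities

We use three published facts about isotropic log-concave densities. All three are elementary for the ball and the Gaussian.

- (F1) $\|p\|_\infty\le C^d$ [18].
- (F2) $p\ge C^{-d}$ on the ball $B(0,1/9)$ [19, Theorem 5.14].
- (F3) $\operatorname{Var}(\ln p(\tilde x))\le Cd$ [20].

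Put $\zeta=n^{1/(2d)}$. We have $-\ln\|p\|_\infty\le H_3\le H\le\frac d2\ln(2\pi e)$ and $v_d^{-1/d}\asymp\sqrt d$. Hence (F1) gives, for all $x$ and $r$,

$$
\rho\asymp\sqrt d\,\zeta^{-2},\qquad
\rho_3\asymp\rho/\zeta,\qquad
\beta_n\asymp\zeta/d,\qquad
nP(B(x,r))\le(Cr/\rho)^d. \tag{3}
$$

If $\beta<\infty$, then $d\to\infty$. If $\beta>0$, then $\zeta\ge cd$ and $\zeta\to\infty$, so the radius $\bar r=\rho\,\zeta^{4/9}$ satisfies

$$
d\bar r\to0,\qquad \bar r/\rho\to\infty,\qquad(\bar r/\rho)^d=n^{2/9}. \tag{4}
$$

Let $p_r^+(x)$ and $p_r^-(x)$ be the supremum and infimum of $p$ on $B(x,r)$.

**Lemma 2 (Local flatness).** *If $dr\to0$, then $\int(p_r^\pm)^s=(1+o(1))\int p^s$ for $s=1,3$. In particular, $p_r^\pm/p\to1$ in probability under both $P$ and $Q$.*

*Proof.* Put $\epsilon=9r$ and let $\|u\|\le r$. Apply log-concavity to

$$
x+u=(1-\epsilon)\frac{x}{1-\epsilon}+\epsilon\,\frac u\epsilon,
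\qquad
(1-\epsilon)x=(1-\epsilon)(x+u)+\epsilon\,\frac{-(1-\epsilon)u}{\epsilon}.
$$

The last point in each combination lies in $B(0,1/9)$. There $p\ge e^{-Cd}\|p\|_\infty$ by (F1) and (F2). Therefore

$$
e^{-Cd\epsilon}\,p\big(x/(1-\epsilon)\big)\le p(x+u)\le e^{Cd\epsilon}\,p\big((1-\epsilon)x\big).
$$

Raise the outer bounds to the power $s$ and integrate. The second claim follows by Markov's inequality, since $p_r^-\le p\le p_r^+$. ∎

### A.2 A jury theorem for Poisson weights

Let $\epsilon_j\in\{-1,1\}$ be i.i.d. with mean $b\in[0,1]$, independent of the Poisson process $(\Gamma_j)$. For $1<\beta<\infty$ and $1\le k\le\infty$, define

$$
\Psi_{\beta,k}(b)=\mathbb E\operatorname{sign}\sum_{j\le k}\epsilon_j\Gamma_j^{-\beta}.
$$

Also set $\Psi_{\infty,k}(b)=b$.

**Lemma 3 (More neighbors never hurt).** *For $\beta>1$, $\Psi_{\beta,k}(b)$ is nondecreasing in $k$. It converges to $\Psi_{\beta,\infty}(b)=\Psi_\beta(b)$, uniformly in $b$. Moreover, $\Psi_\beta(b)$ is nonincreasing in $\beta$.*

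*Proof.* We may take $\beta<\infty$. Put $a=1/\beta<1$.

**The limit.** The full series converges absolutely. Its law is stable, with characteristic function $\exp\{-ct^a(1-ib\tan\frac{\pi a}2)\}$ for $t>0$ [16, Section 1.4]. Fourier inversion gives

$$
\Psi_{\beta,\infty}(b)=\frac2\pi\int_0^\infty e^{-t^a}\sin\Big(b\,t^a\tan\frac{\pi a}2\Big)\frac{dt}t=\Psi_\beta(b).
$$

The law has no atom at zero, so $\Psi_{\beta,k}(b)\to\Psi_\beta(b)$. Once monotonicity in $k$ is proved, Dini's theorem makes the convergence uniform.

With $\phi=\pi/(2\beta)$, we have $\Psi_\beta(b)=\arctan(b\tan\phi)/\phi$. The numerator vanishes at zero and has the nondecreasing derivative $b/(\cos^2\phi+b^2\sin^2\phi)$. So the ratio is nondecreasing in $\phi$, which is the last claim.

**A Cauchy mixture.** Let $X,X'$ be independent Pareto variables with density $ax^{-a-1}$ on $[1,\infty)$. At $\pm u$, where $u>0$, the density of $X-X'$ is

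$$
a^2\int_1^\infty x^{-a-1}(x+u)^{-a-1}\,dx .
$$

Apply the residue theorem to $w\mapsto 2w(x+w)^{-a-1}/(w^2-u^2)$ on the right half-plane. It gives

$$
(x+u)^{-a-1}=\frac2\pi\int_0^\infty\frac{s}{s^2+u^2}\,\operatorname{Im}\big[(x-is)^{-a-1}\big]\,ds .
$$

The imaginary part is positive because $(a+1)\arctan(s/x)<\pi$. Thus $X-X'$ is a scale mixture of centered Cauchy laws.

Cauchy scales add under convolution. So a nonempty sum $Z$ of independent copies of $X-X'$ is also such a mixture, and its density $z$ makes $u^2z(u)$ nondecreasing on $(0,\infty)$. For $v>1$, comparing $z(u)$ with $v^2z(v)/u^2$ on either side of $v$ gives

$$
(v-1)\,\mathbb P(v-1<Z<v)\le v\,z(v)\le(v+1)\,\mathbb P(v<Z<v+1). \tag{5}
$$

**Adding a voter.** The cases $b=0$ and $b=1$ are trivial, so let $0<b<1$. Up to order, the numbers $(\Gamma_j/\Gamma_{k+1})^{-\beta}$ for $j\le k$ are i.i.d. Pareto variables $X_j$. Let $S=\sum_{j\le k}\epsilon_jX_j$. The votes with $k$ and $k+1$ terms have the signs of $S$ and $S+\epsilon_{k+1}$. Hence

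$$
\Psi_{\beta,k+1}(b)-\Psi_{\beta,k}(b)=(1+b)\,\mathbb P(-1<S<0)-(1-b)\,\mathbb P(0<S<1). \tag{6}
$$

Condition on $\sum_{j\le k}\epsilon_j=D$. Let $U_D$ and $V_D$ be the conditional probabilities of $-1<S<0$ and $0<S<1$. By symmetry, $U_{-D}=V_D$.

Put $e^{2\theta}=(1+b)/(1-b)$. The probability of the value $D$ is $e^{D\theta}$ times an even function of $D$. So $D=0$ contributes a nonnegative amount to (6). For $D\ge1$, the pair $\pm D$ contributes a positive multiple of

$$
\sinh((D+1)\theta)\,U_D-\sinh((D-1)\theta)\,V_D. \tag{7}
$$

This is nonnegative for $D=1$. It is also nonnegative for $D=k$, where $V_D=0$.

For $2\le D<k$, pair each negative term of $S$ with a positive one. Then $S$ has the law of $A-Z$, where $Z$ is as above and $A\ge D$ is an independent sum of $D$ Pareto variables. Applying (5) with $v=A$ gives $(D-1)V_D\le(D+1)U_D$. Since $\sinh t/t$ increases on $(0,\infty)$, (7) is nonnegative. ∎

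## Appendix B. Proof of Theorem 1

Section B.1 computes the test error of a given tuning. Sections B.2 and B.3 determine which tunings memorize. Section B.4 combines the results.

### B.1 The test error

Let $F(r)=P(B(\tilde x,r))$ and $\delta_j=\|\tilde x-x_{(j)}\|$, and put $G_j=nF(\delta_j)$. The variables $G_j/n$ are uniform order statistics, independent of $\tilde x$. We use two standard properties of them. First, $(G_j)_{j\le K}$ converges in law to $(\Gamma_j)_{j\le K}$ for fixed $K$. Second, $\max_{j\le n}j/G_j=O_P(1)$.

**Proposition 4 (Concentrated weights).** *Suppose that $\beta>0$, that $k_n\to k\in\mathbb N\cup\{\infty\}$, and that $\beta(\sigma_n)\to\beta'\in(1,\infty]$. If $\beta'<\infty$, suppose also that $d\to\infty$. Then*

$$
\mathcal E(k_n,\sigma_n)=\tfrac12\,\mathbb E\big[|f_\star(\tilde x)|\,\big(1-\Psi_{\beta',k}(|f_\star(\tilde x)|)\big)\big]+o(1).
$$

*Proof.* By Lemma 2 and (4), $F(r)=(1+o_P(1))\,p(\tilde x)v_dr^d$ uniformly for $r\le\bar r$. By (F3), $\ln p(\tilde x)=-H+O_P(\sqrt d)$. So for fixed $K$ we have $\delta_K\le\bar r$ with high probability, and

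$$
\delta_1=\rho\,e^{O_P(d^{-1/2})},
\qquad
d\ln(\delta_j/\delta_1)=\ln(G_j/G_1)+o_P(1).
$$

The second relation holds uniformly over all $j$ with $\delta_j\le\bar r$. Now

$$
\ln\frac{w_1}{w_j}=\frac{\delta_1}{d\sigma_n}\cdot d\Big(\frac{\delta_j}{\delta_1}-1\Big)\ \ge\ \frac{\delta_1}{d\sigma_n}\cdot d\ln\frac{\delta_j}{\delta_1}. \tag{8}
$$

If $\beta'<\infty$, the equality shows that $(w_j/w_1)_{j\le K}$ converges in law to $((\Gamma_1/\Gamma_j)^{\beta'})_{j\le K}$. If $\beta'=\infty$, the inequality shows that $w_2/w_1\to0$ in probability.

We next bound the remaining weights. Fix $1<\gamma<\min(\beta',2)$. With high probability, both of the following hold for all $j$.

- If $\delta_j\le\bar r$, then $w_j/w_1\le(2G_1/G_j)^\gamma$ by (8).
- If $\delta_j>\bar r$, then $\delta_j\ge2\delta_1$. By (3) and (4),
$$w_j/w_1\le e^{-d\delta_j/(2\rho)}\le(C\delta_j/\rho)^{-2d}\le G_j^{-2}.$$

Thus $\sum_{j>K}w_j/w_1\le K^{1-\gamma}O_P(1)$, with a factor that does not depend on $K$.

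Every bracket in (1) has absolute value at most $3$. By the Lipschitz condition, the first $K$ brackets equal $y_{(j)}+o_P(1)$. Given the covariates, these labels are independent with means $f_\star(\tilde x)+o_P(1)$.

Pass to a subsequence along which the law of $f_\star(\tilde x)$ converges. Let $n\to\infty$ and then $K\to\infty$. Jointly with $f_\star(\tilde x)$, the score converges in law to

$$
\sum_{j\le k}\epsilon_j\Gamma_j^{-\beta'}\Big/\sum_{j\le k}\Gamma_j^{-\beta'},
$$

or to $\epsilon_1$ if $\beta'=\infty$. Here the conditional mean of each $\epsilon_j$ is the limit of $f_\star(\tilde x)$. The limiting score has no atom at zero, so the formula holds along the subsequence. Every subsequence has such a further subsequence, which proves the claim. ∎

**Proposition 5 (Equal weights).** *Let $d\to\infty$ and $\ell=\min(d,\frac12\ln n)$. If $k$ is fixed and $\rho/(\ell\sigma_n)\to0$, then $\mathcal E(k,\sigma_n)\le k^{-1/2}+o(1)$.*

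*Proof.* Define $r'$ by $F(r')=e^\ell/n$. We first show that $r'=O_P(\rho)$. The ball $B(0,M\sqrt d)$ has mass at least $1-M^{-2}$. By (3), for a large constant $C_M$ it can be covered by $N\le\max(1,ne^{-2d})$ sets of diameter $C_M\rho$. If $\tilde x$ lies in one of these sets and $r'>C_M\rho$, then that set has mass at most $e^\ell/n$. Hence

$$
\mathbb P(r'>C_M\rho)\le M^{-2}+Ne^\ell/n=M^{-2}+o(1).
$$

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\ln F$ is concave in $r$. With high probability $\delta_k<r'$. Comparing the slopes of $\ln F$ on $[\delta_1,\delta_k]$ and $[\delta_k,r']$ gives

$$
\delta_k-\delta_1\le\frac{r'\ln(G_k/G_1)}{\ell-\ln G_k}=O_P(\rho/\ell)=o_P(\sigma_n).
$$

Thus $\bar w_j\to1/k$ in probability, and the noise term in (2) has second moment at most $1/k+o(1)$.

The last term in (2) is $o_P(1)$. This is immediate under Assumption 3(a). Under 3(b) it follows from $\delta_k=O_P(\rho)$ and $\rho\to0$. Finally, $\mathcal E\le\mathbb E\min\{1,|\hat f(\tilde x)-f_\star(\tilde x)|\}$. ∎

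### B.2 Bandwidths below $\sigma_\star$ memorize

Let $t_1\le t_2\le\cdots$ be the distances from $x_i$ to the other training points. By (1), we have $y_i\hat f(x_i)>0$ whenever

$$
\sum_{j<k}\min(3,\,1+\Lambda t_j)\,e^{-t_j/\sigma}<1. \tag{9}
$$

For fixed $m$, a union bound and (3) give

$$
\mathbb P(t_m\le r\text{ for some }i)\le n\,(Cr/\rho)^{md}=\big(Cr\zeta^{2/m}/\rho\big)^{md}. \tag{10}
$$

**Proposition 6.** *Fix $k\ge3$ and $\theta>0$. Suppose that $d^{1/4}<\zeta\le Cd$ and $\sigma\le\theta\sigma_\star$. Then ResMem memorizes with high probability if $\theta$ is a sufficiently small constant. If $\beta>0$, every $\theta<1$ suffices.*

*Proof.* Condition (9) is monotone in $\sigma$, so take $\sigma=\theta\sigma_\star$. Here $d\to\infty$, $\zeta\to\infty$, and $\sigma\asymp\sqrt d\,\zeta^{-3}\to0$.

Define $\sigma'$ by $1/\sigma'=1/\sigma-\Lambda$, so that $\sigma'\sim\sigma$, and put $u_j=t_j/\sigma'$. If (9) fails, then $\sum_{j<k}e^{-u_j}\ge1$.

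By (10), with high probability every training point has $u_1\ge c/\zeta$ and $u_3\ge c\zeta^{1/3}$. On this event, failure of (9) implies

$$
e^{-u_2}\ge1-e^{-u_1}-ke^{-c\zeta^{1/3}}\ge(1-o(1))(1-e^{-u_1}).
$$

Hence $u_1\le u_2\le-\ln(1-e^{-u_1})+o(1)$. This forces $u_1\le1$ and $u_2\le2\ln\zeta$. The inequality $\ln s\,\ln(1-s)\le(\ln2)^2$ on $(0,1)$, applied with $s=e^{-u_1}$, then gives $u_1u_2\le(\ln2)^2+o(1)$.

So a failure produces distinct indices $i,j,l$ such that $\|x_j-x_i\|$ and $\|x_l-x_i\|$ are both at most $r=2\sigma'\ln\zeta$, and their product is at most $T^2$, where $T=(\theta+o(1))\rho_3$. The set of such pairs of displacements has volume

$$
v_d^2\,T^{2d}\big(1+2d\ln(r/T)\big).
$$

Since $n^3v_d^2\rho_3^{2d}\int p^3=1$, the expected number of such triples is at most

$$
(\theta+o(1))^{2d}\cdot O(d^2)\cdot\frac{\int p\,(p_r^+)^2}{\int p^3}.
$$

The last ratio is always at most $C^{2d}$, by (F1). If $\beta>0$, it is $1+o(1)$ by Lemma 2, because $r\le\bar r$. In either case the expectation tends to zero under the stated condition on $\theta$. ∎

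### B.3 Bandwidths above $\sigma_\star$ do not memorize

**Proposition 7.** *Suppose that $\beta>0$, $\liminf\theta_n>1$ and $\theta_n^d\to\infty$. With high probability, ResMem fails to memorize simultaneously for all allowed $k\ge3$ and all $\sigma\ge\theta_n\sigma_\star$.*

*Proof.* Put $\theta'=\min(\theta_n,\zeta)^{1/2}$ and $t=\theta'\rho_3$. Then $\theta'^{\,d}\to\infty$ and $t/\rho\to0$. For all the bandwidths in question, two points within distance $t$ of a query have total weight at least $2\cdot2^{-1/\sqrt{\theta_n}}$. For large $n$ this exceeds $1+\gamma$ for a constant $\gamma>0$.

**Step 1: separated regions.** Let $A$ be the set of points at which

$$
c_0\le|f_\star|\le1-c_0,\qquad p^-_{\bar r}\ge p/2,\qquad p\ge\tfrac12\sqrt{c_0}\,e^{-H_3}.
$$

The third condition fails on a set of $Q$-mass at most $c_0/4$, since $dQ/dP=p^2e^{2H_3}$. With Lemma 2, this gives $Q(A)\ge c_0/2$ for large $n$. By (4) and $H_3\le H$, every $x\in A$ satisfies

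$$
nP(B(x,\bar r))\ge cn^{2/9}. \tag{11}
$$

By Lemma 2, translating $Q$ by distance $3\bar r$ changes it by $o(1)$ in total variation. So every slab of width $3\bar r$ has $Q$-mass $o(1)$, since otherwise a bounded number of its disjoint translates would have total mass above one.

Fix $M$. Cut $A$ into $M$ pieces of equal $Q$-mass by parallel hyperplanes, and remove such a slab around each cut. This leaves sets $A_1,\dots,A_M$ that are more than $2\bar r$ apart and have $Q$-mass bounded away from zero.

**Step 2: a tight triple in each region.** In the first half of the sample, let $N$ count the triples $(i,\{j,l\})$ of distinct indices with $x_i\in A_m$ and $x_j,x_l\in B(x_i,t)$. Then

$$
\mathbb EN\ge c\,n^3v_d^2t^{2d}\int_{A_m}p^3=c\,\theta'^{\,2d}Q(A_m)\to\infty .
$$

Condition on one counted triple. Any counted triple that shares an index with it lies in $B(x_i,3t)$. By (3), the expected number of further points in that ball is at most $(Ct/\rho)^d=o(1)$. So the conditional expected number of overlapping triples is $O(1)$. Triples with disjoint indices are independent. Hence $\operatorname{Var}N=O(\mathbb EN)$, and $N>0$ with high probability.

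Choose one such point $x_i$ in each $A_m$ and call it a *center*. Apply (11) to the second half of the sample. With high probability, every center has at least $n^{1/5}$ training points within distance $\bar r$.

**Step 3: labels that defeat every tuning.** Condition on the covariates. Take a center $x$, so that $x_{(1)}=x$. Assume $f_\star(x)\ge c_0$; the other case is symmetric. Consider the event

$$
y_{(1)}=-1,\qquad y_{(2)}=y_{(3)}=1,\qquad
\sum_{j=4}^J\xi_{(j)}\ge-\frac{c_0}2(J-3)\quad\text{for }4\le J\le n. \tag{12}
$$

Put $z_j=f_\star(x)+\xi_{(j)}$. On this event, $z_1=-1$ and $z_2,z_3\ge1-\Lambda\bar r$. Also, all the partial sums $\sum_{j=4}^J(z_j-c_0/2)$ are nonnegative. The weights are nonincreasing, so summation by parts gives

$$
\sum_{j\le k}w_jz_j\ \ge\ \frac\gamma2+\frac{c_0}2\sum_{4\le j\le k}w_j\ \ge\ \min\Big(\frac\gamma6,\frac{c_0}2\Big)\sum_{j\le k}w_j .
$$

The last term in (2) has absolute value at most $2\sup|r_\star|$ under Assumption 3(a), and at most $2\Lambda\bar r$ under 3(b). So outside an event of probability $o(1)$, (12) implies $\hat f(x)>0$ for all the pairs $(k,\sigma)$ in question. The center, whose label is $-1$, is then misclassified.

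It remains to show that (12) holds at some center. Choose a constant $K\ge3$ with $\sum_{J>K}e^{-c_0^2(J-3)/8}\le\frac12$. With probability at least $(c_0/3)^K$, we have $y_{(1)}=-1$ and $y_{(2)}=\dots=y_{(K)}=1$. In that case $\xi_{(j)}\ge0$ for $2\le j\le K$. By Hoeffding's inequality, the inequalities with $J>K$ then all hold with conditional probability at least $\frac12$.

So (12), restricted to $J\le n^{1/5}$, has probability at least $c_1=\frac12(c_0/3)^K$. These restricted events depend on labels in disjoint balls, so they are independent across centers. By Hoeffding's inequality again, an inequality with $J>n^{1/5}$ fails at some center with probability $o(1)$.

Thus (12) holds at some center with probability at least $1-(1-c_1)^M-o(1)$. Let $M\to\infty$. ∎

### B.4 Completing the proof

**Part 2.** If $\beta\le1$, the price is zero and there is nothing to prove. Let $\beta>1$. If $\beta<\infty$, apply Proposition 7 with each constant $\theta_n>1$. If $\beta=\infty$, apply it with $\theta_n=\sqrt{\beta_n}$. In both cases, $\liminf\beta(\sigma_n)\ge\beta$ along the indices with $k_n\ge3$. When $k_n=1$ the bandwidth has no effect, so we may assume the same bound there.

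Every subsequence has a further one along which $k_n\to k$ and $\beta(\sigma_n)\to\beta'\ge\beta$. Proposition 4 applies along it. Lemma 3 gives $\Psi_{\beta',k}\le\Psi_{\beta'}\le\Psi_\beta$, which proves the bound.

**Part 1.** We distinguish three cases.

- **$\beta=\infty$.** Take $k=1$, which memorizes almost surely. Apply Proposition 4 with $\sigma=\sigma_\star$.

- **$0<\beta<\infty$.** Fix $k\ge3$ and $\beta'>\max(\beta,1)$, and set $\sigma=\rho/(d\beta')$. Then $\sigma/\sigma_\star\to\beta/\beta'<1$, so this tuning memorizes by Proposition 6. Proposition 4 gives its excess error. Let $k\to\infty$ and then $\beta'\downarrow\max(\beta,1)$. By Lemma 3 and Dini's theorem, $b\,\Psi_{\beta',k}(b)\to b\,\Psi_\beta(b)$ uniformly in $b$. A sufficiently slow diagonal sequence is the required tuning.

- **$\beta=0$.** Fix $k\ge3$. For indices with $\zeta>d^{1/4}$, take $\sigma=\theta\sigma_\star$ with $\theta$ small. This memorizes by Proposition 6. Here $\ell=d$ eventually, so $\rho/(\ell\sigma)\asymp\beta_n\to0$.

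  For indices with $\zeta\le d^{1/4}$, take $\sigma=c_k\,\rho\zeta^{-2}$ with $c_k$ small. By (10) with $m=1$, with high probability every weight between distinct training points is below $1/(3k)$. So (9) holds. Also $\rho/(\ell\sigma)\asymp\zeta^2/\ell\to0$, because $\ell\to\infty$ and either $\ell=d$ or $\zeta\le e$.

  For both kinds of indices, Proposition 5 bounds the excess error by $k^{-1/2}+o(1)$. Let $k\to\infty$ slowly.

**Part 3.** Fix $k\ge3$ and take $\sigma=\rho/\sqrt\ell$. By (3), a given training point has $t_1\ge c\rho$ with high probability. The left side of (9) is then at most $3ke^{-c\sqrt\ell}\to0$. So the expected number of training errors is $o(n)$. Proposition 5 bounds the excess error by $k^{-1/2}+o(1)$. Letting $k\to\infty$ slowly completes the proof. ∎
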